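# Optimal estimation of individual impulse response operators in functional lagged regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional lagged regression, the response depends on all lags of a dependent, infinite dimensional input through a summable sequence of operators. We determine how accurately each of these operators can be estimated from Gaussian data. If the memory of the input decays faster than an explicit critical power, the operators can be estimated simultaneously at the minimax rate of the functional linear model with independent observations and no lags. For scalar responses and uniformly summable filters, even the exact minimax constant is the same. Below the critical power the minimax rate is slower, and we determine it as well. Every $L^2$-$m$-approximable input lies above the critical power, and for such inputs a data driven estimator satisfies an oracle inequality. Neither spectral gaps nor a rate of decay of the filter is required.

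## 1. Introduction

The subject of this paper is the precision with which one can recover the impulse response operators $b_h$ in the model
$$Y_t=\sum_{k\in\mathbb Z}b_k(X_{t-k})+\varepsilon_t \tag{1.1}$$
from the functional observations $(X_t,Y_t)$, $1\le t\le n$. The model was introduced by Hörmann, Kidziński and Kokoszka (2015). Assuming an $L^4$-$m$-approximable input, a summable filter and gaps between the dynamic eigenvalues, they constructed a spectral estimator with $\max_h\|\hat b_h-b_h\|_{\mathcal S}\to0$ in probability. They left the rate open, noting that the usual conditions of functional regression do not transfer well to the spectral domain. Their rule for selecting the dimension is supported by a calculation in an idealized model, but not by a risk bound.

The natural benchmark is the *static* model, in which the $X_t$ are independent and only $b_0$ is present. Its minimax rate is due to Hall and Horowitz (2007), see also Imaizumi and Kato (2018), and exact constants of the type found by Pinsker (1980) are given by Meister (2011). For scalar series, it has been known since Hannan (1967) that, under regularity conditions, individual lag coefficients can be estimated at the rate $n^{-1/2}$.

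Much less is known about (1.1). Pham and Panaretos (2018) bounded the summed loss $\sum_h\|\hat b_h-b_h\|^2_{\mathcal S}$ by the static rate times a diverging bandwidth factor, which arises from the estimation of the spectral density operator. To our knowledge, this is also the best published bound for a single $b_h$. Rubín and Panaretos (2020) treat sparse observations. The minimax theory of Mas and Roche (2026) concerns a single autoregressive lag, and the inference of Otto and Winter (2026) concerns finitely many operators of finite rank.

We show that, for individual operators, the infinitely many other lags and the unknown spectral density cost nothing, up to a sharp limit on the memory of the input. Let the dynamic eigenvalues decay like $m^{-\alpha}$, let the frequency response have smoothness $\gamma$ relative to the spectral density operator, and let the memory of the input decay like $m^{-a}$, $a>1/2$. We prove that the minimax risk under the loss $\max_{|h|\le n/11}\|\hat b_h-b_h\|_{\mathcal S}^2$ is of exact order
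$$n^{-2\gamma(a\wedge a^*)/(1+\gamma)},\qquad a^*=\frac{1+\gamma}{1+2\gamma+1/\alpha}\in(1/2,1). \tag{1.2}$$
For $a\ge a^*$ this is the static rate, with no logarithmic factor. Approximability in the sense of Hörmann and Kokoszka (2010) gives $a=1$, which is the smallest exponent that yields the static rate for all $\alpha$ and $\gamma$. We also obtain the exact constant and an oracle inequality. Unlike the consistency result of Hörmann et al. (2015), all our results assume Gaussian data.

The estimator builds on the blockwise Fourier transforms in the appendix of that paper. It uses only a constant multiple of $K$ blocks, where $K$ is the effective dimension. The blocks are then much longer than the bandwidths $o(n^{1/2})$ allowed there, and the errors at individual frequencies are controlled only after averaging. The remaining bias is removed in two ways. One is a sample splitting version of iterated regularization (Engl et al., 1996). The other is a correction by a pilot estimator in the style of Candès and Tao (2007), an idea familiar from prewhitening (Brillinger, 1975) and from the debiased lasso (Zhang and Zhang, 2014).

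Section 2 states the assumptions, Section 3 defines the estimator, and Section 4 presents the results. Section 5 contains the proofs. The Appendix relates our memory condition to approximability.

## 2. Model specification

The inputs and responses take values in real separable Hilbert spaces $H$ and $H'$, with $\dim H=\infty$. The spaces are complexified when needed. We write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms, $(x\otimes y)(z)=x\langle z,y\rangle$, and $\nu_q(X)=(E\|X\|^q)^{1/q}$. For a sequence of operators we put
$$\|b\|_1=\sum_k\|b_k\|_{\mathcal S},\qquad \|b\|_2^2=\sum_k\|b_k\|^2_{\mathcal S},\qquad |b|_m=\max_{|h|\le m}\|b_h\|_{\mathcal S}.$$

**Assumption 2.1.** Model (1.1) holds with $\|b\|_1\le R_0$. The errors are i.i.d., centered, Gaussian and independent of $(X_t)$, with $E\|\varepsilon_t\|^2=\sigma^2>0$.

**Assumption 2.2.** The input is $X_t=\sum_{v\ge0}A_v\eta_{t-v}$, where the coordinates $\eta_{t,1},\eta_{t,2},\dots$ of all the $\eta_t$ are independent standard normal variables. The operators $A_v:\ell^2\to H$ satisfy, for some $a>1/2$,
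$$\sum_{v\ge m}\|A_v\|^2_{\mathcal S}\le D^2(1+m)^{-2a},\qquad m\ge0 .$$

By Lemma A.1, every centered Gaussian $L^2$-$m$-approximable sequence has the law of such a process with $a=1$. Assumption 2.2 implies $\sum_v\|A_v\|_{\mathcal S}<\infty$. It also implies that $C_h=E[X_h\otimes X_0]$ satisfies $\|C_h\|_{\mathcal S}\le D^2(1+|h|)^{-a}$. Set
$$A(\theta)=\sum_vA_ve^{-\mathrm iv\theta},\qquad F_\theta=A(\theta)A(\theta)^*,\qquad B_\theta=\sum_kb_ke^{-\mathrm ik\theta}.$$
Thus $F_\theta$ is $2\pi$ times the spectral density operator. Denote its ordered eigenvalues by $\lambda_m(\theta)$ and its eigenfunctions by $\varphi_m(\theta)$. The *effective dimension* is
$$\mathcal N(\lambda)=\sup_\theta\operatorname{tr}F_\theta(F_\theta+\lambda)^{-1}.$$
All integrals in $\theta$ are over $[-\pi,\pi]$.

**Definition 2.1.** Fix $\alpha>1$, $\gamma>0$, $a>1/2$ and positive $R_0,\sigma,D,\Lambda,R$. The class $\mathcal P$ consists of the models which satisfy Assumptions 2.1 and 2.2 and, for all $m$, $\theta$ and $x>0$,
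$$\lambda_m(\theta)\le\Lambda m^{-\alpha},\qquad \frac1{2\pi}\int\|B_\theta 1_{[0,x]}(F_\theta)\|_{\mathcal S}^2\,d\theta\le R^2x^{2\gamma}. \tag{2.1}$$

On $\mathcal P$ we have $\mathcal N(\lambda)\le c_0\lambda^{-1/\alpha}$, with $c_0=c_0(\alpha,\Lambda)$. The conditions of Hall and Horowitz (2007), imposed at each frequency, read $\lambda_m(\theta)\asymp m^{-\alpha}$ and $\|B_\theta\varphi_m(\theta)\|\le Cm^{-\beta}$ for a complete system $(\varphi_m(\theta))$. They give (2.1) with $\gamma=(2\beta-1)/(2\alpha)$. For $a\ge a^*$, the rate (1.2) then takes the familiar form $n^{-(2\beta-1)/(\alpha+2\beta)}$.

## 3. Estimation of the impulse response operators

The tuning parameters are a threshold $\lambda>0$ and an integer $K$. The following are held fixed as $n\to\infty$: integers $J,s\ge1$, a nonincreasing sequence $(\tau_m)$ with $\tau_0=R_0$, and a cutoff function $r$.

**Assumption 3.1.** The function $r:[0,\infty)\to(0,1]$ has three continuous derivatives and $r(0)=1$. For some $\mu\in(0,1]$ and $C$,
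$$r(x)\ge C^{-1}(1+x)^{-\mu},\qquad |r^{(i)}(x)|\le C(1+x)^{-\mu-i},\quad 0\le i\le3.$$

The *default* choice is $J=1$, $\tau_m\equiv R_0$ and $r(x)=1/(1+x)$. Other choices are needed only for the exact constant.

**Blocks.** Let $T=\lfloor n/(J+10)\rfloor$ and cut $\{5T+1,\dots,(J+5)T\}$ into $J$ windows of length $T$. We describe the construction on one window $I$.

Let $L=8JK$. Let $p$ be the largest integer such that $sL(p+d)\le T$, where $d=\lceil p/J\rceil$, and put $N=sLp$. Choose disjoint blocks $\{t_l+1,\dots,t_l+p+d\}\subset I$, $1\le l\le sL$, and divide them into groups $G_1,\dots,G_s$ of size $L$. Define the taper
$$\chi_t=\begin{cases}\sin(\pi t/(2d)),&0\le t\le d,\\ 1,&d\le t\le p,\\ \cos(\pi(t-p)/(2d)),&p\le t\le p+d,\end{cases}$$
with $\chi_t=0$ otherwise, and let $\kappa_k=p^{-1}\sum_t\chi_t\chi_{t+k}$. As in Princen and Bradley (1986), $\sum_v\chi^2_{t+vp}=1$.

For $0<|j|<p$ and a sequence $(U_t)$, set $\theta_j=\pi j/p$ and
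$$e_{lj}(t)=p^{-1/2}\chi_{t-t_l}e^{\mathrm i(t-t_l)\theta_j},\qquad \Xi^k_{lj}(U)=\sum_t\overline{e_{lj}(t)}\,U_{t+k},\qquad \Xi_{lj}=\Xi^0_{lj}(X).$$
We abbreviate $\operatorname{av}=(2N)^{-1}\sum_{l}\sum_{0<|j|<p}$.

**Regression at each frequency.** Put $g(x)=(1-r(x/\lambda))/x$ and
$$\widehat F_{ij}=\frac1L\sum_{l\in G_i}\Xi_{lj}\otimes\Xi_{lj},\qquad \hat r_{ij}=r(\widehat F_{ij}/\lambda),\qquad \Psi_{ij}=\sum_{v=0}^{s-1}\hat r_{i+1,j}\cdots\hat r_{i+v,j}.$$
Group indices are taken modulo $s$, and the empty product is the identity $\mathrm{Id}$. For $l\in G_i$, let $w_{lj}=\Psi_{ij}^*\,g(\widehat F_{ij})\,\Xi_{lj}$. Define
$$M_k(U)=\operatorname{av}\,\Xi^k_{lj}(U)\otimes w_{lj},\qquad P_k=\kappa_k\operatorname{av}\,e^{\mathrm ik\theta_j}\,\Xi_{lj}\otimes w_{lj}.$$
These operators are real, because the terms with indices $j$ and $-j$ are conjugate.

The operator $M_h(Y)$ is a spectral estimator of $b_h$, in which $b_k$ enters with the weight $M_{h-k}(X)$. The intended weight is $P_{h-k}$, and we correct for the difference.

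**Pilot estimator.** Let $\widehat C_h$ and $\widehat C_h^{YX}$ be the averages of the $n-|h|$ observed products $X_{t+h}\otimes X_t$ and $Y_{t+h}\otimes X_t$. With $\omega_h=\min\{1,(4-|h|/T)_+\}$, set
$$Q(b')=\max_{|h|\le4T}\Big\|\omega_h\widehat C_h^{YX}-\sum_{|k|\le4T}b'_k\widehat C_{h-k}\Big\|_{\mathcal S}.$$
Let $\tilde b$ minimize $Q(b')+n^{-1/2}(\log n)^2\|b'\|_2^2$ over the sequences supported on $|k|\le4T$ which satisfy $\sum_{|k|\ge m}\|b'_k\|_{\mathcal S}\le\tau_m$ for all $m$. This strongly convex problem has a unique solution.

**The estimator.** For $|h|\le T$, compute on each window
$$M_h(Y)-\sum_{|k|\le4T}\tilde b_k\big(M_{h-k}(X)-P_{h-k}\big). \tag{3.1}$$
Only observed data enter (3.1). The estimator $\hat b_h$ is the mean of (3.1) over the $J$ windows, projected onto the Hilbert–Schmidt ball of radius $R_0$.

Its bias will be described by
$$\mathcal B(\lambda)^2=\frac1{2\pi}\int\|B_\theta\,r^s(F_\theta/\lambda)\|^2_{\mathcal S}\,d\theta,$$
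where $r^s$ is the $s$th power of $r$.

## 4. Optimality of the estimators

In what follows, infima are taken over all estimators.

**Theorem 4.1.** *For all $\alpha>1$, $\gamma>0$ and $a>1/2$,*
$$\inf_{\hat b}\sup_{\mathcal P}E|\hat b-b|^2_{n/11}\asymp n^{-2\gamma(a\wedge a^*)/(1+\gamma)}.$$
*The rate is attained by the default estimator with $s>\gamma$, $\lambda=n^{-(a\wedge a^*)/(1+\gamma)}$ and $K=\lceil c_0\lambda^{-1/\alpha}\rceil$. The lower bound holds even if only $b_0$ is estimated and the law of the input is known.*

Some restriction on the lags is unavoidable: for independent inputs, the sign of a filter supported on $|k|\ge n$ is not identifiable. If $\|b_h\|_{\mathcal S}=O(|h|^{-1/2})$, for instance if these norms are monotone in $|h|$, we can set the remaining $\hat b_h$ to zero and obtain the same rate for the maximum over all $h\in\mathbb Z$.

We turn to the constant. Let $H'=\mathbb R$ and let $\mathcal P_0$ be the following static model. The inputs are i.i.d. Gaussian, with a known covariance operator $C_0$ whose eigenvalues are $\ell_m=\bar c\,m^{-\alpha}$. The filter has $b_k=0$ for $k\ne0$, and $b_0=VC_0^\gamma$ with $\|V\|_{\mathcal S}\le R$.

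**Assumption 4.1.** We have $\mathcal P_0\subset\mathcal P_1\subset\mathcal P$. For a fixed sequence $\tau_m\downarrow0$, every model in $\mathcal P_1$ satisfies $\sum_{|k|\ge m}\|b_k\|_{\mathcal S}\le\tau_m$, and $B_\theta=V_\theta F_\theta^\gamma$ with $\frac1{2\pi}\int\|V_\theta\|^2_{\mathcal S}d\theta\le R^2$. Uniformly on $\mathcal P_1$,
$$\frac1{2\pi}\int\#\{m:\lambda_m(\theta)>x\}\,d\theta\sim(\bar c/x)^{1/\alpha},\qquad x\to0. \tag{4.1}$$

The sequence $\tau_m$ may tend to zero arbitrarily slowly. Define
$$\lambda_n^*=\left(\frac{\sigma^2\gamma\,\bar c^{1/\alpha}}{nR^2\alpha(1+\gamma+1/\alpha)(1+2\gamma+1/\alpha)}\right)^{\frac1{1+2\gamma+1/\alpha}},\qquad \rho_n=\Big(1+\frac{2\alpha\gamma}{1+\alpha}\Big)R^2(\lambda_n^*)^{2\gamma}.$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $a>a^*$. For every sequence $0\le h_n=o(n)$,*
$$\inf_{\hat b}\sup_{\mathcal P_1}E|\hat b-b|^2_{h_n}\ \sim\ \inf_{\hat b_0}\sup_{\mathcal P_0}E\|\hat b_0-b_0\|_{\mathcal S}^2\ \sim\ \rho_n .$$

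Finally, we select $K$ and $\lambda$ from the data. Use the default estimator, fix $\epsilon\in(0,1)$, and let $\mathcal G$ be the set of integer powers of two in $[n^{\epsilon-1},1/\log n]$.

**Selection of the dimension.** For $\lambda\in\mathcal G$, let $\widehat K(\lambda)$ be the smallest power of two $K\in[\log^2n,\sqrt n]$ such that
$$\max_{i,j}\operatorname{tr}\widehat F_{ij}(\widehat F_{ij}+\lambda)^{-1}\le K/2.$$
Discard $\lambda$ if there is no such $K$. Denote the resulting estimator by $\hat b^\lambda$, and put $\hat\delta(\lambda)=c_1\{\widehat K(\lambda)/(n\lambda)\}^{1/2}$.

**Selection of the threshold.** Following Goldenshluger and Lepski (2011), let $\hat\lambda$ minimize
$$\operatorname{Cr}(\lambda)=\hat\delta(\lambda)+\max_{\lambda'\le\lambda}\big(|\hat b^{\lambda'}-\hat b^\lambda|_T-\hat\delta(\lambda')\big)_+ ,$$
where $\lambda$ and $\lambda'$ range over the retained values. If no value is retained, use the estimator $0$.

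**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold with $a=1$, and $c_1$ exceeds a constant depending only on $D,R_0,\sigma,s,\epsilon$. Then, for $n\ge n_0$ and every $\lambda\in\mathcal G$ with $\mathcal N(\lambda)\le\sqrt n/8$,*
$$E|\hat b^{\hat\lambda}-b|^2_{n/11}\le C\left\{\mathcal B(\lambda)^2+\frac{\mathcal N(\lambda)+\log^2n}{n\lambda}\right\},$$
*where $C$ and $n_0$ depend only on $D,R_0,\sigma,s,\epsilon,c_1$.*

Condition (2.1) is not assumed here. When it holds, $\hat b^{\hat\lambda}$ attains the static rate without knowledge of $\alpha,\gamma,\Lambda$ or $R$, provided that $\gamma<s$ and $(1-\epsilon)(1+2\gamma+1/\alpha)>1$.

## 5. Proofs

In Sections 5.1 and 5.2, Assumptions 2.1, 2.2 and 3.1 hold, $\sum_{|k|\ge m}\|b_k\|_{\mathcal S}\le\tau_m$ for all $m$, $n$ is large, and
$$1/2<a<1,\qquad 1/n\le\lambda\le1/\log n,\qquad \log^2n\le K\le\sqrt n. \tag{5.1}$$
Constants $C$ depend only on the fixed parameters. Constants $C_*$ depend only on $s$ and $r$, and in particular not on $J$. We have $N\asymp T\asymp n$, $p\asymp n/K$ and
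$$\delta:=\{K/(n\lambda)\}^{1/2}\asymp(p\lambda)^{-1/2}.$$

We write $\xi=O_*(x)$ if $\nu_{c\log n}(\xi)\le C_c\,x$ for every $c>0$. Such bounds can be multiplied, by Hölder's inequality, and they are preserved under maxima over polynomially many indices. For an array $(x_{lj})$, let $[x]=(\operatorname{av}\|x_{lj}\|^2)^{1/2}$.

We use three standard facts. For the first two, see Chapters 3 and 4 of Ledoux and Talagrand (1991). The third follows by expanding in the two eigenbases.

* **(F1)** Let $S=x_0+\sum_i\xi_ix_i$ be a Gaussian or Rademacher series in a Hilbert space, with *weak variance* $\sigma_*^2=\sup_{\|y\|=1}\sum_i|\langle x_i,y\rangle|^2$. Then $\|S\|\le\nu_2(S)+\sigma_*\xi$, where $\nu_q(\xi)\le C\sqrt q$ for all $q\ge2$.
* **(F2)** A Hilbert space valued polynomial $S$ of degree $m\le2$ in Gaussian variables satisfies $\nu_q(S)\le q^{m/2}\nu_2(S)$ for $q\ge 2$.
* **(F3)** For compact self-adjoint $S,S'$, we have $\|f(S)-f(S')\|_{\mathcal S}\le\operatorname{Lip}(f)\|S-S'\|_{\mathcal S}$.

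### 5.1. Auxiliary lemmas

Since $\sum_v\chi_{t+vp}^2=1$, the vectors $e_{lj}$ with $j$ of a given parity are orthonormal. Bessel's inequality gives
$$[\Xi^k(U)]^2\le N^{-1}\sum_{t\in I}\|U_{t+k}\|^2. \tag{5.2}$$
In particular, $[\Xi^k(X)]=O_*(1)$: apply (F1) to $(A_v\eta_{t+k-v})_{t\in I}$ and sum over $v$. With $W_t=\frac12\sum_{l,j}e_{lj}(t)w_{lj}$, orthonormality also gives
$$M_k(U)=\frac1N\sum_{t\in I}U_{t+k}\otimes W_t,\qquad \frac1N\sum_{t\in I}W_t\otimes W_t\le\operatorname{av}\,w_{lj}\otimes w_{lj}. \tag{5.3}$$

**Lemma 5.1.** *For any array $\Xi$, the resulting weights satisfy*
$$\|\operatorname{av}\,w_{lj}\otimes w_{lj}\|_{\mathcal L}\le\frac{C_*}\lambda,\qquad \|w_{lj}\|^2\le\frac{C_*L}\lambda,\qquad \|\operatorname{av}\,x_{lj}\otimes w_{lj}\|_{\mathcal S}\le\frac{C_*[x]}{\sqrt\lambda}.$$
*If $w'$ and $P'$ are computed from another array $\Xi'$, then*
$$[w-w']\le C_*\lambda^{-1}[\Xi-\Xi'],\qquad \max_k\|P_k-P'_k\|_{\mathcal S}\le C_*\lambda^{-1/2}[\Xi-\Xi'].$$

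**Proof.** The even function $r(x^2/\lambda)$ is $C_*\lambda^{-1/2}$-Lipschitz. The odd function $xg(x^2)$ is bounded by $C_*\lambda^{-1/2}$ and is $C_*\lambda^{-1}$-Lipschitz. Applying (F3) to $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$, we obtain for Hilbert–Schmidt operators $Z,Z'$
$$\begin{gathered}\|g(ZZ^*)Z\|_{\mathcal L}\le C_*\lambda^{-1/2},\qquad \|g(ZZ^*)Z-g(Z'Z'^*)Z'\|_{\mathcal S}\le C_*\lambda^{-1}\|Z-Z'\|_{\mathcal S},\\ \|r(ZZ^*/\lambda)-r(Z'Z'^*/\lambda)\|_{\mathcal S}\le C_*\lambda^{-1/2}\|Z-Z'\|_{\mathcal S}.\end{gathered} \tag{5.4}$$
Let $Z_{ij}:\mathbb C^L\to H$ have the columns $L^{-1/2}\Xi_{lj}$, $l\in G_i$. Then $\widehat F_{ij}=Z_{ij}Z_{ij}^*$, and the vectors $L^{-1/2}w_{lj}$ are the columns of $\Psi_{ij}^*g(Z_{ij}Z_{ij}^*)Z_{ij}$. Since $\|\hat r_{ij}\|_{\mathcal L}\le1$, all claims about $w$ follow from (5.4).

Next, a telescoping sum gives
$$\Phi_j:=\frac1{sL}\sum_l\Xi_{lj}\otimes w_{lj}=\frac1s\sum_i(\mathrm{Id}-\hat r_{ij})\Psi_{ij}=\mathrm{Id}-\frac1s\sum_i\hat r_{ij}\cdots\hat r_{i+s-1,j}. \tag{5.5}$$
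As $P_k=\kappa_k(2p)^{-1}\sum_je^{\mathrm ik\theta_j}\Phi_j$ and $|\kappa_k|\le1$, the last claim also follows from (5.4). □

We compare $\Xi$ with the ideal array
$$\Xi^\circ_{lj}=A(\theta_j)\zeta_{lj},\qquad \zeta_{lj}=\Xi^0_{lj}(\eta).$$
Quantities computed from $\Xi^\circ$ carry the superscript $\circ$. We call the indices $j$ of a given sign and parity a *class*. Since $\overline{e_{lj}}=e_{l,-j}$, the $\zeta_{lj}$ with $j$ in one class are independent, with independent standard circular complex normal coordinates. Let
$$\pi_j(\theta)=\frac1{2p^2}\Big|\sum_t\chi_te^{\mathrm it(\theta-\theta_j)}\Big|^2=\frac1{2p}\sum_k\kappa_ke^{\mathrm ik(\theta_j-\theta)}.$$
Since $\kappa_0=1$ and $\kappa_k=0$ for $|k|\ge2p$, we have $\sum_{j=-p+1}^p\pi_j=1$ and $\frac1{2\pi}\int\pi_j=\frac1{2p}$.

**Lemma 5.2.** *We have*
$$E[\Xi-\Xi^\circ]^2=\frac1{2\pi}\int\sum_{0<|j|<p}\pi_j(\theta)\|A(\theta)-A(\theta_j)\|_{\mathcal S}^2\,d\theta\le Cp^{-2a},$$
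*and $[\Xi-\Xi^\circ]=O_*(p^{-a}\sqrt{\log n})$.*

**Proof.** The identity follows from the spectral representation of $X$.

Suppose that elements $x_v$ of a Hilbert space satisfy $\|x_v\|\le C\min(1,v/p)\|A_v\|_{\mathcal S}$. A range $2^m\le v<2^{m+1}$ meets each residue class modulo $2p$ in at most $1+2^m/p$ points. By the discrete Parseval identity on each range, and since $1/2<a<1$,
$$\Big(\frac1{2p}\sum_j\Big\|\sum_vx_ve^{-\mathrm iv\theta_j}\Big\|^2\Big)^{1/2}\le C\sum_{m\ge0}\Big(1+\frac{2^m}p\Big)^{1/2}\min\Big(1,\frac{2^m}p\Big)2^{-ma}\le Cp^{-a}. \tag{5.6}$$
Now
$$\Xi_{lj}-\Xi_{lj}^\circ=p^{-1/2}\sum_te^{-\mathrm it\theta_j}\sum_v(\chi_{t+v}-\chi_t)e^{-\mathrm iv\theta_j}A_v\eta_{t_l+t}.$$
Apply (5.6) with $x_v=\big(p^{-1/2}(\chi_{t+v}-\chi_t)A_v\big)_{t\in\mathbb Z}$. The last claim follows from (F2). □

Put $\widehat{\mathcal N}^\circ_{ij}=\operatorname{tr}\widehat F^\circ_{ij}(\widehat F^\circ_{ij}+\lambda)^{-1}$. We shall need the condition
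$$E\widehat{\mathcal N}^\circ_{ij}\le K\quad\text{for all }i,j. \tag{5.7}$$
By concavity, $E\widehat{\mathcal N}^\circ_{ij}\le\mathcal N(\lambda)$, so (5.7) holds if $K\ge\mathcal N(\lambda)$. The next lemma takes the place of perturbation bounds based on spectral gaps.

**Lemma 5.3.** *Assume (5.7). Write $F=F_{\theta_j}$, $\widehat F=\widehat F^\circ_{ij}$ and $f(x)=(1-r^s(x/\lambda))^2/x$. Then*

(a) $E\,r(\widehat F/\lambda)=r(F/\lambda)S_j$, *where $S_j$ commutes with $F$ and* $\|S_j\|_{\mathcal L}\le1+C_*/J$;

(b) $E\|r(\widehat F/\lambda)-r(F/\lambda)\|_{\mathcal S}^2\le C_*\mathcal N(\lambda)/J$;

(c) $|E\operatorname{tr}f(\widehat F)-\operatorname{tr}f(F)|\le C_*\mathcal N(\lambda)/(J\lambda)$.

**Proof.** Fix an orthonormal eigenbasis of $F$ and an element $\varphi$ of it, with eigenvalue $\ell$. Let $\mathsf m$ be the expected spectral measure of $\widehat F$ at $\varphi$. This is a probability measure with mean $\ell$. Put $G=\langle(\widehat F+\lambda)^{-1}\varphi,\varphi\rangle$.

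For a circular normal variable $z$ of variance $\ell$, we have $E[z\psi]=\ell E[\partial_{\bar z}\psi]$. Take $z=\langle\Xi^\circ_{lj},\varphi\rangle$ and $\psi=\langle(\widehat F+\lambda)^{-1}\varphi,\Xi_{lj}^\circ\rangle$, so that
$$\partial_{\bar z}\psi=G\big(1-L^{-1}\langle(\widehat F+\lambda)^{-1}\Xi^\circ_{lj},\Xi^\circ_{lj}\rangle\big).$$
The mean of $z\psi$ over $l\in G_i$ equals $1-\lambda G$. Hence
$$(\ell+\lambda)EG-1=\ell\,E[G\widehat{\mathcal N}^\circ_{ij}]/L .$$

By interlacing, changing one of the $L$ observations changes $\widehat{\mathcal N}_{ij}^\circ$ by at most one. The inequality of McDiarmid (1989) and (5.7) give $P(\widehat{\mathcal N}_{ij}^\circ>2K)\le e^{-K/(4J)}$. Also $\widehat{\mathcal N}^\circ_{ij}\le L$, $G\le n$, and $EG\ge1/(\ell+\lambda)\ge1/C$ by Jensen's inequality. Since $K\ge\log^2n$, it follows that
$$E[G\widehat{\mathcal N}^\circ_{ij}]/L\le EG/(4J)+ne^{-K/(4J)}\le EG/(2J).$$
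Therefore $(\ell+\lambda)EG\le2$. The variable $t=(x+\lambda)/(\ell+\lambda)$ has mean one under $\mathsf m(dx)$, so
$$\int\frac{(t-1)^2}t\,d\mathsf m=(\ell+\lambda)EG-1\le\frac{\ell}{J(\ell+\lambda)}. \tag{5.8}$$

Suppose that $|\phi^{(i)}(y)|\le C_*(1+y)^{-\mu'-i}$ for $i\le2$ and some $\mu'\in[0,1]$. With $y=x/\lambda$ and $y_0=\ell/\lambda$,
$$|\phi(y)-\phi(y_0)-\phi'(y_0)(y-y_0)|\le C_*(1+y_0)^{-\mu'}(t-1)^2/t. \tag{5.9}$$
For $1/2\le t\le2$ this is Taylor's formula. For other $t$, the left side is at most $C_*(1+y_0)^{-\mu'}\max(t,1/t)$. The linear term in (5.9) integrates to zero under $\mathsf m$.

The law of $\widehat F$ is invariant under sign changes of the eigenvectors of $F$, so $E\,r(\widehat F/\lambda)$ is diagonal in the chosen basis. Thus (5.8) and (5.9), with $\phi=r$ and $\mu'=\mu$, give (a). For (c), take $\phi(y)=(1-r^s(y))^2/y$ and $\mu'=0$, and sum over the basis. For (b), use $|r(y)-r(y_0)|^2\le C_*\log^2t\le C_*(t-1)^2/t$ and sum (5.8) over the basis. □

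**Lemma 5.4.** *Let $M_k^\circ=\operatorname{av}\,\Xi^k_{lj}(X)\otimes w^\circ_{lj}$. Then $M_k^\circ-P_k^\circ=O_*(\delta)$, uniformly in $k\in\mathbb Z$.*

**Proof.** It suffices to treat the indices $\iota=(l,j)$ with $j$ in one class; averages in this proof are restricted to them. Decompose $\eta=\eta^\perp+\sum_\iota\eta^\iota$, where $\eta_t^\iota=2\operatorname{Re}(e_\iota(t)\zeta_\iota)$. The components are orthogonal projections of $\eta$, so they are independent and symmetric. Let $X=X^\perp+\sum_\iota X^\iota$ be the corresponding decomposition of the input, and put
$$x_{\iota\iota'}=(2N)^{-1}\,\Xi^k_\iota(X^{\iota'})\otimes w_\iota^\circ ,$$
where $\iota'$ may equal $\perp$. The contribution of the class to $M_k^\circ$ is $\sum_{\iota,\iota'}x_{\iota\iota'}$.

*Diagonal terms.* Direct calculation gives $\Xi_\iota^k(X^\iota)=\kappa_ke^{\mathrm ik\theta_j}\Xi_\iota^\circ+y_\iota$, where
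$$y_\iota=\sum_v(\kappa_{k-v}-\kappa_k)e^{\mathrm i(k-v)\theta_j}A_v\zeta_\iota+\sum_v\tilde\kappa_{k-v,j}A_v\bar\zeta_\iota,\qquad \tilde\kappa_{kj}=\frac1p\sum_t\chi_t\chi_{t+k}e^{-\mathrm i(2t+k)\theta_j}.$$
The leading term produces exactly the contribution of the class to $P^\circ_k$.

By the Cauchy–Schwarz inequality, $\sum_v\chi_{t+vp}\chi_{t+k+vp}\le1$. The discrete Parseval identity then gives $\sum_j|\tilde\kappa_{kj}|^2\le2$. Moreover, $|\kappa_{k-v}-\kappa_k|\le C\min(1,v/p)$. Together with (5.6), these bounds give $E[y]^2\le C/p$.

The arrays $(y_{lj})_j$ are Gaussian and i.i.d. over $l$, so the weak variance associated with $[y]$ is at most $C/(pL)$. By (F1), $[y]=O_*(p^{-1/2})$. Lemma 5.1 yields $\operatorname{av}\,y_\iota\otimes w^\circ_\iota=O_*(\delta)$.

*Off-diagonal terms.* Multiply the components of $\eta$ by independent random signs $\xi_\iota$. This preserves the law of $\eta$ and the operators $\widehat F_{ij}^\circ$, and it turns $x_{\iota\iota'}$ into $\xi_\iota\xi_{\iota'}x_{\iota\iota'}$. With an independent copy $(\xi'_\iota)$ of the signs,
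$$\nu_q\Big(\sum_{\iota\ne\iota'}x_{\iota\iota'}\Big)=\nu_q\Big(\sum_{\iota\ne\iota'}\xi_\iota\xi_{\iota'}x_{\iota\iota'}\Big)\le4\,\nu_q\Big(\sum_{\iota,\iota'}\xi_\iota\xi'_{\iota'}x_{\iota\iota'}\Big).$$
The inequality is the usual decoupling argument (Vershynin, 2018, Section 6.1). The middle sum is four times the mean, over all index subsets $\mathcal I$, of the sums over $\mathcal I\times\mathcal I^c$. Each of these has the law of a conditional expectation of the last sum.

The last sum equals $\operatorname{av}\,\xi_\iota\,\Xi_\iota^k(X'')\otimes w_\iota^\circ$, where $X''=\sum_{\iota'}\xi'_{\iota'}X^{\iota'}$ has the law of $X$. Given $\eta$ and $\xi'$, it is a Rademacher series. By Lemma 5.1 and (F2), its second moment and its weak variance are at most
$$\frac{CL}{N\lambda}[\Xi^k(X'')]^2=O_*(\delta^2)\qquad\text{and}\qquad\frac C{N\lambda}\max_\iota\|\Xi_\iota^k(X'')\|^2=O_*\Big(\frac{\log n}{n\lambda}\Big).$$
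Since $K\ge\log^2n$, (F1) shows that the series is $O_*(\delta)$. □

**Lemma 5.5.** *Uniformly in $|k|>3T$,*
$$\max_{|h|\le T}\|M_{h-k}(X)\|_{\mathcal S}\le O_*(\delta)+\mathcal R_k,$$
*where $\nu_q(\mathcal R_k)\le C\sqrt q\,n^{-a}/\lambda$ for $2\le q\le\log n$.*

**Proof.** Let $X_t'=\sum_{v<T}A_v\eta_{t-v}$, and compute $w'$ and $W'$ from $X'$. With $m=h-k$,
$$M_m(X)=\operatorname{av}\,\Xi^m_{lj}(X')\otimes w'_{lj}+\operatorname{av}\,\Xi^m_{lj}(X-X')\otimes w'_{lj}+\operatorname{av}\,\Xi^m_{lj}(X)\otimes(w_{lj}-w'_{lj}).$$
By (5.3), the first term equals $\sum_{v<T}N^{-1}\sum_{t\in I}A_v\eta_{t+m-v}\otimes W'_t$. Since $|m|>2T$, the innovations displayed here are independent of $W'$. Given $W'$, the $v$th summand is Gaussian, with second moment at most $C\|A_v\|^2_{\mathcal S}\delta^2$ and weak variance at most $C\|A_v\|^2_{\mathcal S}/(n\lambda)$. The first term is therefore $O_*(\delta)$.

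By Lemma 5.1, the other two terms are bounded by
$$C\lambda^{-1/2}[\Xi^m(X-X')]+C\lambda^{-1}[\Xi^m(X)]\,[\Xi^0(X-X')].$$
Here $\max_h[\Xi^{h-k}(X)]=O_*(1)$. By (5.2), each factor involving $X-X'$ is at most $(N^{-1}\sum_t\|X_t-X'_t\|^2)^{1/2}$, with $t$ ranging over an interval of length $3T$ that does not depend on $h$. By Assumption 2.2 and (F2), this variable has $\nu_{2q}\le C\sqrt q\,n^{-a}$. □

Let $b^\omega=(\omega_kb_k)$, $u=b^\omega-\tilde b$ and $(u*X)_t=\sum_ku_k(X_{t-k})$. Note that $\|u\|_1\le2R_0$.

**Lemma 5.6.** *We have $\max_{|h|\le T}[\Xi^h(u*X)]=O_*(n^{-1/4}\log n)$. If (2.1) holds and $\tau_m\to0$, then $\|u\|_1\to0$ in probability, uniformly over such models.*

**Proof.** For fixed $m$, $v$ and $v'$, the centered products $A_v\eta_{t+m}\otimes A_{v'}\eta_t$ are uncorrelated in $t$. Sum over $v$ and $v'$ and use (F2). It follows that any average of $X_{t+m}\otimes X_t$ over at least $T$ consecutive values of $t$ is within $O_*(n^{-1/2}\log n)$ of $C_m$. The same bound holds for $\varepsilon_{t+m}\otimes X_t$, and hence for $\widehat C_h^{YX}-\sum_kb_kC_{h-k}$. Moreover,
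$$\Big\|\sum_k(\omega_h-\omega_k)b_kC_{h-k}\Big\|_{\mathcal S}\le R_0\sup_m\min(1,|m|/T)\|C_m\|_{\mathcal S}\le Cn^{-a}.$$
Thus $Q(b^\omega)=O_*(n^{-1/2}\log n)$. As $b^\omega$ is feasible, the definition of $\tilde b$ gives
$$Q(\tilde b)=O_*(n^{-1/2}\log^2n),\qquad\|\tilde b\|_2^2\le\|b^\omega\|_2^2+O_*(1/\log n). \tag{5.10}$$
Consequently, $\max_{|h|\le4T}\|\sum_ku_kC_{h-k}\|_{\mathcal S}=O_*(n^{-1/2}\log^2n)$. With $U_\theta=\sum_ku_ke^{-\mathrm ik\theta}$, we obtain
$$\|u\|_F^2:=\frac1{2\pi}\int\|U_\theta F_\theta^{1/2}\|^2_{\mathcal S}\,d\theta=\sum_{h,k}\langle u_kC_{h-k},u_h\rangle_{\mathcal S}=O_*(n^{-1/2}\log^2n).$$
The quantity $T^{-1}\sum_{t\in I}\|(u*X)_{t+h}\|^2$ is the same quadratic form in $u$, with the covariances replaced by empirical averages. It therefore differs from $\|u\|_F^2$ by at most $4R_0^2\,O_*(n^{-1/2}\log n)$. Now (5.2) gives the first claim.

For the second claim, (5.10) implies $\|u\|_2^2\le2\sum_k\langle b^\omega_k,u_k\rangle_{\mathcal S}+O_*(1/\log n)$. Replace $b^\omega$ by $b$, use Parseval's identity, and split the spectrum of $F_\theta$ at $x>0$. By (2.1),
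$$\Big|\sum_k\langle b^\omega_k,u_k\rangle_{\mathcal S}\Big|\le2R_0\tau_{3T}+2R_0Rx^\gamma+R_0x^{-1/2}\|u\|_F.$$
Since $x$ is arbitrary, $\|u\|_2\to0$ in probability. Finally, $\|u\|_1\le\sqrt{2m}\,\|u\|_2+2\tau_m$ for every $m$. □

### 5.2. The main bound

**Proposition 5.1.** *Assume (5.1) and (5.7). Let $\widehat V$ be the mean of $[w]^2$ over the windows, and let $z_n=(K^{-1/2}+\lambda^{1/2}+p^{1/2-a})\sqrt{\log n}$. Then*
$$|\hat b-b|_T\le\Big\{\Big(1+\frac{C_*}J\Big)\mathcal B(\lambda)^2+\frac{\sigma^2\widehat V}{JN}\Big\}^{1/2}+(\|u\|_1+\tau_{3T}+z_n)\,O_*(\delta)+\mathcal R, \tag{5.11}$$
*where, for $2\le q\le\log n$,*
$$\nu_q(\mathcal R)\le C\big(\sqrt q+K^an^{-1/4}\log^2n\big)\,n^{-a}/\lambda. \tag{5.12}$$
*In particular, $|\hat b-b|_T\le C_*\mathcal B(\lambda)+O_*(\delta)+\mathcal R$.*

**Proof.** The final projection does not increase the error, so we ignore it. Since $P_{h-k}=0$ for $|k|>3T$, expression (3.1) equals
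$$M_h(\varepsilon)+\sum_kb_kP_{h-k}+\sum_{|k|\le4T}u_k\big(M_{h-k}(X)-P_{h-k}\big)+\sum_{|k|>3T}(1-\omega_k)b_kM_{h-k}(X).$$
All bounds below are for the maximum over $|h|\le T$.

*Fourth term.* By Lemma 5.5, this is at most $\tau_{3T}O_*(\delta)$ plus a variable satisfying (5.12).

*Third term.* Write it as
$$\sum_ku_k(M^\circ_{h-k}-P^\circ_{h-k})+\sum_ku_k(P^\circ_{h-k}-P_{h-k})+\operatorname{av}\,\Xi^h_{lj}(u*X)\otimes(w_{lj}-w^\circ_{lj}).$$
By Lemma 5.4, the first sum is $\|u\|_1O_*(\delta)$. By Lemmas 5.1 and 5.2, $\max_k\|P_k-P_k^\circ\|_{\mathcal S}=O_*(z_n\delta)$, which bounds the second sum. By the same two lemmas and Lemma 5.6, the last average is $O_*(n^{-1/4}\lambda^{-1}p^{-a}\log^{3/2}n)$, so it satisfies (5.12). No independence between $\tilde b$ and the weights is used.

*Second term.* Replace $P$ by $P^\circ$, at the cost $O_*(z_n\delta)$. Then
$$\sum_kb_kP^\circ_{h-k}=\sum_{0<|j|<p}\beta_{hj}\Phi^\circ_j,\qquad\beta_{hj}=\frac1{2\pi}\int e^{\mathrm ih\theta}\pi_j(\theta)B_\theta\,d\theta.$$
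Here $\|\beta_{hj}\|_{\mathcal S}\le R_0/(2p)$ and $\sum_{j=-p+1}^p\beta_{hj}=b_h$. The $\Phi_j^\circ$ are independent within each class, and $\|\Phi^\circ_j\|_{\mathcal L}\le2$ by (5.5). By symmetrization and (F1), the sum is within $O_*(\sqrt{(\log n)/p})=O_*(z_n\delta)$ of its expectation $\bar b_h$.

The groups of the ideal array are independent. Hence (5.5) and Lemma 5.3(a) give
$$E\Phi^\circ_j=\mathrm{Id}-r^s(F_{\theta_j}/\lambda)S_j^s .$$
By (5.4),
$$\|B_\theta r^s(F_{\theta_j}/\lambda)\|_{\mathcal S}\le\|B_\theta r^s(F_\theta/\lambda)\|_{\mathcal S}+C\lambda^{-1/2}\|A(\theta)-A(\theta_j)\|_{\mathcal S}.$$
Multiply by $\pi_j(\theta)$, sum over $j$, integrate, and use Lemma 5.2. The two omitted frequencies contribute at most $R_0/p$. We conclude that
$$\|\bar b_h-b_h\|_{\mathcal S}\le(1+C_*/J)\mathcal B(\lambda)+Cz_n\delta.$$
The operator $\bar b_h$ is the same for all windows.

*First term.* Condition on the input. By (5.3) and Lemma 5.1, the mean of $M_h(\varepsilon)$ over the disjoint windows is centered Gaussian. Its second moment is at most $\sigma^2\widehat V/(JN)$, and its weak variance is at most $C/(n\lambda)=C\delta^2/K$. Applying (F1) with $x_0=\bar b_h-b_h$ completes the proof of (5.11).

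The last claim follows because $\widehat V\le CK/\lambda$ and $z_n\le C$. □

### 5.3. Proofs of Theorems 4.1 and 4.2

Recall that $\ell_m=\bar c\,m^{-\alpha}$. For a continuous function $\phi$ on $[0,1]$, a Riemann sum approximation gives, as $\lambda\to0$,
$$\lambda^{1+1/\alpha}\sum_{\ell_m>\lambda}\ell_m^{-1}\phi(\lambda/\ell_m)\to\frac{\bar c^{1/\alpha}}\alpha\int_0^1\phi(y)y^{1/\alpha}dy .$$
With $\lambda=\lambda_n^*$ and $y_m=\min\{1,(\lambda/\ell_m)^\gamma\}$, it follows that
$$\frac{\sigma^2}n\sum_m\frac{y_m(1-y_m)}{\ell_m}\sim R^2\lambda^{2\gamma},\qquad\frac{\sigma^2}n\sum_m\frac{(1-y_m)^2}{\ell_m}\sim\rho_n-R^2\lambda^{2\gamma}. \tag{5.13}$$

*Lower bound in Theorem 4.2.* This is the classical argument of Pinsker (1980). Fix $\epsilon\in(0,1)$ and let $\lambda=\lambda_n^*$. In the eigenbasis of $C_0$, give the coordinates of $b_0$ independent centered normal priors with variances
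$$v_m=(1-\epsilon)\frac{\sigma^2}{n\ell_m}\,\frac{1-y_m}{y_m}.$$
Only finitely many $v_m$ are nonzero. By (5.13), $\sum_mv_m\ell_m^{-2\gamma}\to(1-\epsilon)R^2$, and each term of this sum is $O(\lambda^{1/\alpha})$. Hence the prior probability of leaving $\mathcal P_0$ is at most $\exp(-\lambda^{-1/\alpha}/C)$. Estimators may be projected onto the bounded parameter ellipsoid, so this event has a negligible effect on the risk.

On the coordinates with $v_m>0$, the posterior covariance is $(\operatorname{diag}(v_m^{-1})+n\widehat C_0/\sigma^2)^{-1}$. The trace of the inverse is convex. By Jensen's inequality and (5.13), the Bayes risk is at least
$$\sum_{v_m>0}\big(v_m^{-1}+n\ell_m/\sigma^2\big)^{-1}\ge(1-\epsilon)\frac{\sigma^2}n\sum_m\frac{1-y_m}{\ell_m}\sim(1-\epsilon)\rho_n .$$
Letting $\epsilon\to0$ gives the lower bound for $\mathcal P_0$, and hence for $\mathcal P_1$. □

*Lower bound in Theorem 4.1.* We may take responses and errors along one unit vector of $H'$. For small $\bar c$, we have $\mathcal P_0\subset\mathcal P$. The preceding argument then gives the bound $\rho_n\asymp n^{-2\gamma a^*/(1+\gamma)}$.

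It remains to obtain the bound $n^{-2\gamma a/(1+\gamma)}$. Let $(\phi_m)$ be an orthonormal basis of $H$. Put $m_0=\lceil n^{a/(\alpha(1+\gamma))}\rceil$, $\ell=\ell_{m_0}$ and $\varrho=\ell^{\gamma+1/2}$, and define
$$X_t=\sum_m\sqrt{\ell_m}\,\eta_{t,m}\phi_m+\sqrt\ell\,\varrho\,\eta_{t-n,1}\phi_{m_0}.$$
Since $\|A_n\|_{\mathcal S}=\ell^{1+\gamma}\le\bar c^{1+\gamma}n^{-a}$, Assumption 2.2 holds if $\bar c$ is small. For $c>0$, consider the filter whose only nonzero terms are
$$b_n=\frac{c}{\sqrt{\ell_1}}\langle\cdot,\phi_1\rangle,\qquad b_0=-\frac{c\,\ell^\gamma}{1+\varrho^2}\langle\cdot,\phi_{m_0}\rangle .$$
Then
$$Y_t=\frac{c}{1+\varrho^2}\,(\eta_{t-n,1}-\varrho\,\eta_{t,m_0})+\varepsilon_t .$$
The Gaussian vector $(Y_1,\dots,Y_n)$ is uncorrelated with $(X_1,\dots,X_n)$, and therefore independent of it. Thus $b$ and $-b$ produce the same law of the sample. For one of them, any estimator of $b_0$ has risk at least $\|b_0\|_{\mathcal S}^2\asymp n^{-2\gamma a/(1+\gamma)}$.

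We check (2.1) for large $n$. Only the restriction of $F_\theta$ to the span of $\phi_1$ and $\phi_{m_0}$ is not diagonal. It has diagonal entries $\ell_1$ and $\ell(1+\varrho^2)$, off-diagonal entries of modulus $\varrho\sqrt{\ell_1\ell}$, and determinant $\ell_1\ell$. Its eigenvalues lie in $[\ell_1,2\ell_1]$ and $[\ell/2,\ell]$. Hence $\ell_m/2\le\lambda_m(\theta)\le2\ell_m$ for all $m$.

Let $\varphi$ be the unit eigenvector for the smaller of these two eigenvalues. The first row of the eigenvalue equation gives $|\langle\varphi,\phi_1\rangle|\le2\varrho\sqrt{\ell/\ell_1}$, so $|B_\theta\varphi|\le2c\ell^\gamma$. It follows that $\|B_\theta F_\theta^{-\gamma}\|_{\mathcal S}\le Cc$. Both models belong to $\mathcal P$ if $c$ is a small constant. □

*Upper bound in Theorem 4.1.* The class $\mathcal P$ shrinks as $a$ grows, so we may assume $1/2<a\le a^*$. Then $\lambda=n^{-a/(1+\gamma)}$ and $K^a\asymp n^{a^2/(\alpha(1+\gamma))}$. By the inequality between the arithmetic and geometric means,
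$$\frac{(a^*)^2}{\alpha(1+\gamma)}=\frac{(1+\gamma)/\alpha}{(1+2\gamma+1/\alpha)^2}\le\frac{1+\gamma}{4(1+2\gamma)}<\frac14 . \tag{5.14}$$
Hence $K^an^{-1/4}\log^2n\to0$, and (5.1) and (5.7) hold.

We bound the three terms in Proposition 5.1. First, $\nu_2(\mathcal R)\le Cn^{-a}/\lambda=C\lambda^\gamma$. Second, $\delta^2\asymp\lambda^{-1-1/\alpha}/n\le\lambda^{2\gamma}$, because $a\le a^*$. Third, split the spectrum of $F_\theta$ at the points $2^m\lambda$. By (2.1) and $s>\gamma$,
$$\mathcal B(\lambda)^2\le R^2\lambda^{2\gamma}\Big(1+\sum_{m\ge0}4^{(m+1)\gamma-ms}\Big)\le C\lambda^{2\gamma}.$$
Therefore $E|\hat b-b|_T^2\le C\lambda^{2\gamma}$. □

*Upper bound in Theorem 4.2.* Take $\lambda=\lambda_n^*$, $K=\lceil c_0\lambda^{-1/\alpha}\rceil$, an integer $s\ge\gamma$, and the sequence $(\tau_m)$ of Assumption 4.1. We may assume $\tau_0=R_0$. Then $\delta^2\asymp\rho_n$, and $\delta$ does not depend on $J$.

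By (5.14), we may decrease $a$ so that $a^*<a<1$ and $K^an^{-1/4}\log^2n\to0$. Then $\nu_2(\mathcal R)=o(\delta)$. By Lemma 5.6, $\nu_4(\|u\|_1)\to0$, so the middle term in (5.11) is also $o(\delta)$ in $L^2$, uniformly on $\mathcal P_1$.

Let $r_0(x)=\min(1,x^{-\gamma/s})$ and fix $\epsilon\in(0,1)$. Choose a smooth $r$ with $(1-\epsilon)r_0\le r\le r_0$ and $r=r_0$ outside $[1/2,2]$. Assumption 3.1 holds, and $\mathcal B(\lambda)\le R\lambda^\gamma$ on $\mathcal P_1$.

It remains to bound $E\widehat V=E[w]^2$. By Lemmas 5.1 and 5.2, $\nu_2([w-w^\circ])\le Cp^{-a}/\lambda$. Moreover,
$$[w^\circ]^2=\frac1{2sp}\sum_{i,j}\|(\Psi^\circ_{ij})^*g(\widehat F^\circ_{ij})Z^\circ_{ij}\|_{\mathcal S}^2 .$$
Replace $\Psi^\circ_{ij}$ by $\sum_{v<s}(\hat r^\circ_{ij})^v$. By (5.4) and Lemma 5.3(b), this changes $\nu_2([w^\circ])$ by at most $C_*\{K/(J\lambda)\}^{1/2}$. The summands become $\operatorname{tr}f(\widehat F_{ij}^\circ)$, whose expectations are controlled by Lemma 5.3(c).

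As in (5.4), the map $Z\mapsto\{\operatorname{tr}f(ZZ^*)\}^{1/2}$ is $C_*/\lambda$-Lipschitz. Lemma 5.2 therefore allows us to replace the sum over $j$ by an integral:
$$\nu_2([w])\le\Big(\frac1{2\pi}\int\operatorname{tr}f(F_\theta)\,d\theta\Big)^{1/2}+C_*\Big(\frac K{J\lambda}\Big)^{1/2}+\frac{Cp^{-a}}\lambda .$$
The last term is $o(\sqrt{K/\lambda})$, because $n\lambda\to\infty$.

The integral equals $\int_0^\infty f'(x)\Gamma(x)dx$, where $\Gamma(x)\le(\Lambda/x)^{1/\alpha}$ is the left side of (4.1). Since $f$ vanishes on $[0,\lambda/2]$, the substitution $x=\lambda y$ and dominated convergence show that it is asymptotic, uniformly on $\mathcal P_1$, to
$$\frac{\bar c^{1/\alpha}}\alpha\,\lambda^{-1-1/\alpha}\int_{1/2}^\infty(1-r^s(y))^2\,y^{-2-1/\alpha}\,dy .$$
For $r=r_0$, this expression multiplied by $\sigma^2/n$ equals $\rho_n-R^2\lambda^{2\gamma}$.

Finally, $JN/n\to J^2/\{(J+1)(J+10)\}$, and $h_n\le T$ for large $n$. Insert these bounds into (5.11), and let first $n\to\infty$, then $J\to\infty$, and then $\epsilon\to0$. The minimax risk on $\mathcal P_1$ is thus at most $(1+o(1))\rho_n$. □

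### 5.4. Proof of Theorem 4.3

Assumption 2.2 also holds with $a=1-\epsilon/4$, and we use this value. There are $O(\log^2n)$ candidate pairs $(\lambda,K)$, and each satisfies (5.1).

Let $\widehat{\mathcal N}_{ij}=\operatorname{tr}(\mathrm{Id}-\hat r_{ij})$ be the trace in the definition of $\widehat K$. The operator $\hat r_{ij}-\hat r^\circ_{ij}$ has rank at most $2L$. By (5.4), Lemma 5.2 and $n\lambda\ge n^\epsilon$,
$$\max_{i,j}|\widehat{\mathcal N}_{ij}-\widehat{\mathcal N}^\circ_{ij}|\le C(Kp/\lambda)^{1/2}[\Xi-\Xi^\circ]=O_*\big(Kn^{-\epsilon/4}\sqrt{\log n}\big).$$
McDiarmid's inequality gives $P(|\widehat{\mathcal N}^\circ_{ij}-E\widehat{\mathcal N}^\circ_{ij}|>K/8)\le2e^{-K/256}$. So, with probability $1-O(n^{-2})$, we have $|\widehat{\mathcal N}_{ij}-E\widehat{\mathcal N}^\circ_{ij}|\le K/4$ for all $i,j$ and all candidate pairs.

On this event, every selected pair satisfies (5.7), and every candidate $K\ge4\mathcal N(\lambda)$ passes the test. In particular, any $\lambda\in\mathcal G$ with $\mathcal N(\lambda)\le\sqrt n/8$ is retained, and
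$$\widehat K(\lambda)\le\max\{8\mathcal N(\lambda),2\log^2n\}. \tag{5.15}$$

Since $K^an^{-1/4}\le\sqrt K$, (5.12) gives $\nu_{\log n}(\mathcal R)\le C\delta n^{-\epsilon/4}\log^2n$. Apply Proposition 5.1 and Markov's inequality to each deterministic pair satisfying (5.7). If $c_1$ is large enough, then with probability $1-O(n^{-2})$, all retained $\lambda$ satisfy
$$|\hat b^\lambda-b|_T\le C_*\mathcal B(\lambda)+\hat\delta(\lambda)=:\mathcal E(\lambda).$$

As $\mathcal B$ is nondecreasing, this implies $\operatorname{Cr}(\lambda)\le2\mathcal E(\lambda)$. The definition of the criterion gives $|\hat b^\lambda-\hat b^{\lambda'}|_T\le\operatorname{Cr}(\lambda)+\operatorname{Cr}(\lambda')$ for any two retained values. Hence
$$|\hat b^{\hat\lambda}-b|_T\le2\operatorname{Cr}(\lambda)+\mathcal E(\lambda)\le5\mathcal E(\lambda).$$
On the exceptional event the error is at most $2R_0$. Together with (5.15), this proves the theorem. □

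## A. Appendix

Following Hörmann and Kokoszka (2010), $(X_t)$ is *$L^2$-$m$-approximable* if it is square integrable, $X_t=\psi(\xi_t,\xi_{t-1},\dots)$ with i.i.d. $\xi_t$, and $\sum_m\nu_2(X_m-X_m^{(m)})<\infty$. Here $X_m^{(m)}$ is obtained by replacing $\xi_0,\xi_{-1},\dots$ with independent copies. The $L^4$ version assumed by Hörmann et al. (2015) implies this one.

**Lemma A.1.** *A centered Gaussian $L^2$-$m$-approximable sequence has the law of a process satisfying Assumption 2.2 with $a=1$.*

**Proof.** Let $\mathcal A_t=\sigma(\xi_t,\xi_{t-1},\dots)$ and $\Pi_v=E[X_v|\mathcal A_0]-E[X_v|\mathcal A_{-1}]$. Take an orthonormal basis $(z_i)$ of the closed span of the variables $\langle\Pi_v,x\rangle$, $v\ge0$, $x\in H$. Let the $i$th column of $A_v$ be $E[z_i\Pi_v]$. Then $A_vA_{v'}^*=E[\Pi_v\otimes\Pi_{v'}]$.

By stationarity and the orthogonality of martingale differences, $C_h=\sum_vA_{v+h}A_v^*$ for $h\ge0$. This identifies the Gaussian law. Since $X_m^{(m)}$ is centered and independent of $\mathcal A_0$,
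$$\Big(\sum_{v\ge m}\|A_v\|^2_{\mathcal S}\Big)^{1/2}=\nu_2\big(E[X_m|\mathcal A_0]\big)\le\nu_2\big(X_m-X_m^{(m)}\big).$$
The left side is nonincreasing and summable in $m$, so it is $O(1/m)$. □
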